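# A Short Proof of the Minimal Representation Theorem for Convex Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgen proved that a feasible finite system of linear equalities and inequalities has the fewest constraints among all systems in the same variables with the same solutions if and only if it has neither redundant constraints nor implicit equalities. We give a short, self-contained proof. A single counting lemma yields both implications, and also shows that the numbers of equalities and of inequalities in a minimal system are unique. The proof uses no faces, affine hulls, dimension formulas, or duality.

**Key Words.** Minimal representation, redundant constraints, implicit equalities, convex polyhedral sets, hiding sets.

## 1. Introduction

A linear system can be simplified in two evident ways. A constraint that follows from the others can be deleted, and an inequality that is never slack can be written as an equality. Telgen (Ref. 1) showed that a feasible system has the least possible number of constraints exactly when neither operation applies to it.

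The proofs known to us rest on the facial structure of the feasible set. Telgen's argument matches the inequalities of two systems through boundary pieces of codimension one. The shorter route through the textbooks (Refs. 2–4) first identifies the affine hull and the facets, and then counts them. Here, we compare two systems directly, by testing one of them at a few points constructed from the other.

We study the system

$$Ax=a,\qquad Bx\le b,\qquad x\in R^n, \tag{1}$$

which has $m_a\ge 0$ equalities $A_kx=a_k$ and $m_b\ge 0$ inequalities $B_ix\le b_i$. We put $m=m_a+m_b$. The solution set $S$ of (1) is assumed to be **nonempty** throughout. A *representation* of $S$ is any finite system of this form, in the same variables, whose solution set is $S$.

Sections 2 and 3 give the definitions and a normalization. Section 4 contains the counting lemma and the theorem. The only outside fact used is that a system of homogeneous linear equations with more unknowns than equations has a nonzero solution. In Section 5, we compare the proof with earlier ones and record the sources of its ingredients.

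## 2. Redundancy

**Definition 2.1.** A constraint of (1) is *redundant* if the remaining constraints still have the solution set $S$.

Deleting a constraint can only enlarge the solution set. Hence, a constraint is nonredundant exactly when some point violates it and satisfies all the other constraints. We call such a point a *witness* for the constraint.

## 3. Implicit Equalities

**Definition 3.1.** The inequality $B_ix\le b_i$ is an *implicit equality* if $B_ix=b_i$ for every $x\in S$. A system is *reduced* if it has no redundant constraints and no implicit equalities.

**Lemma 3.1.** If (1) has no implicit equalities, then a translation of the origin and a positive scaling of the inequalities bring it into the form

$$Ax=0,\qquad B_ix\le 1,\quad i=1,\dots,m_b. \tag{2}$$

**Proof.** For each inequality, choose a point of $S$ that satisfies it strictly. The mean of these points lies in $S$ and satisfies every inequality strictly; if $m_b=0$, use any point of $S$ instead. With this point as origin, we have $a=0$ and all $b_i>0$. Divide the $i$th inequality by $b_i$. □

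## 4. Minimal Representation

**Definition 4.1.** The system (1) is a *minimal representation* of $S$ if no representation of $S$ has fewer than $m$ constraints.

**Lemma 4.1.** Let (1) be reduced. Then, every representation of $S$ with at most $m$ constraints has exactly $m_a$ equalities and $m_b$ inequalities.

**Proof.** By Lemma 3.1, we may take (1) in the form (2). Since $0\in S$, the other representation reads, in the same coordinates,

$$A'x=0,\qquad B'x\le b',\qquad\text{with } b'\ge 0. \tag{3}$$

Let it have $m_a'$ equalities and $m_b'$ inequalities. Since $m_a'+m_b'\le m$, it suffices to show that $m_b'\ge m_b$ and $m_a'\ge m_a$. Call a constraint of (3) *homogeneous* if its right-hand side is zero.

*Inequalities.* Take a witness $x^i$ for $B_ix\le 1$, and put $y^i=x^i/(B_ix^i)$. Since $B_ix^i>1$, we have

$$Ay^i=0,\qquad B_iy^i=1,\qquad B_ky^i<1\quad (k\ne i).$$

Thus, $y^i\in S$, and for $i\ne j$ the midpoint of $y^i$ and $y^j$ satisfies all inequalities of (2) strictly. For $t>1$ close enough to $1$, the points $z^i=ty^i$ therefore satisfy

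$$z^i\notin S,\qquad \tfrac12(z^i+z^j)\in S\quad (i\ne j).$$

Each $z^i$ violates a constraint of (3). That constraint holds at $y^i$, so it is a nonhomogeneous inequality. No inequality of (3) is violated by two of the $z^i$, for their midpoint would violate it too. Hence, (3) has at least $m_b$ nonhomogeneous inequalities. In particular, $m_b'\ge m_b$, and (3) has at most $m_a$ homogeneous constraints.

*Equalities.* Suppose that $m_a'<m_a$. Set aside one homogeneous inequality of (3), if there is one. In either case, fewer than $m_a$ homogeneous constraints remain. Take a witness $w^k$ for each equality $A_kx=0$. Since the unknowns $\lambda_k$ outnumber the remaining homogeneous constraints, there is a $\lambda\ne 0$ such that the left-hand sides of those constraints all vanish at

$$w=\lambda_1w^1+\dots+\lambda_{m_a}w^{m_a}.$$

Changing the sign of $\lambda$ if necessary, we make $w$ satisfy the inequality set aside as well. All other constraints of (3) are inequalities with positive right-hand sides, so $\epsilon w$ satisfies (3) for small $\epsilon>0$. But $A_kw=\lambda_kA_kw^k\ne 0$ whenever $\lambda_k\ne0$, so $\epsilon w\notin S$. This contradiction gives $m_a'\ge m_a$. □

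**Theorem 4.1.** (*Minimal Representation Theorem, Ref. 1.*) Let $S\ne\emptyset$. The system (1) is a minimal representation of $S$ if and only if it is reduced. Moreover, all minimal representations of $S$ have the same number of equalities and the same number of inequalities.

**Proof.** *If Part.* By Lemma 4.1, a representation with at most $m$ constraints has exactly $m$.

*Only If Part.* Let (1) be minimal, and rewrite all its implicit equalities as equalities. This changes neither $S$ nor $m$. The new system is therefore minimal, so it has no redundant constraints; and it has no implicit equalities by construction. Lemma 4.1, applied to this reduced system, shows that (1) has as many equalities as it has. Hence, nothing was rewritten, and (1) itself is reduced.

*Uniqueness.* Two minimal representations are reduced and have equally many constraints, so Lemma 4.1 applies. □

As Telgen observed, the order of simplification is immaterial. Deleting one redundant constraint, or rewriting one implicit equality, preserves $S$ and lowers $m_a+2m_b$. Any sequence of these operations can thus be continued only finitely often, and when it cannot be continued the system is minimal.

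The proof also applies verbatim over any ordered field, since $t$ and $\epsilon$ need only satisfy finitely many strict linear inequalities.

## 5. Relation with Existing Theory

Theorem 4.1 is due to Telgen, who states the uniqueness assertion as a remark after his proof. He reaches the theorem through eight lemmas, together with auxiliary theorems on rank and on implicit equalities.

The shortest earlier proof known to us deduces it from the classical description of facets. See Ref. 2, Chapter 8, especially Theorem 8.1, and Ref. 3, Chapter 6; a convenient statement for mixed systems is Theorem 14 of Ref. 4. Written out in full, that proof establishes the following facts.

(a) Some feasible point satisfies strictly all the inequalities that are not implicit equalities.

(b) The equalities and implicit equalities determine the affine hull of $S$, and their rank is $n-\dim S$.

(c) Each inequality of a reduced system defines a facet, and different inequalities define different facets.

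(d) Each facet is defined by some inequality in every representation.

(e) If there is an implicit equality, then the rows in (b) are linearly dependent.

The present proof keeps (a), for systems without implicit equalities only, and a bare count of unknowns from (b). It replaces (c) and (d) by the observation about midpoints. It needs no separate argument for (e), which is Theorem 3.4 in Ref. 1: the change of sign in Lemma 4.1 fixes the number of equalities, and the only-if part follows from that number. The classical route does give further information, since it identifies the inequalities of a minimal system with the facets. Theorem 4.1 does not require this identification.

The individual devices are known.

- Witnesses for inequalities go back at least to Boot (Ref. 5).
- Lemma 3.1 is the interior point lemma, which Telgen credits to Eckhardt (Ref. 6), followed by the usual scaling.
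- The points $y^i$, where the segment from an interior point to a witness leaves $S$, are those used in the standard proof of (c) and in Lemma 4.1 of Ref. 1.
- The points $z^i$ form a *hiding set*: they lie outside $S$, but the segment joining any two of them meets $S$. The resulting lower bound is the argument of Kaibel and Weltge (Ref. 7, Proposition 7), who use it for integer programming formulations and trace it to Jeroslow (Ref. 8). Banakh and Hetman (Ref. 9) use sets of the same kind to characterize polyhedrality.
- The change of sign is the familiar reason why $p\ge1$ vectors cannot positively span $R^p$ (Ref. 10).

Our contribution is to combine these devices in Lemma 4.1, which compares a reduced system with an arbitrary one and so gives the whole theorem at once. We have not found this proof in the literature.
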